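# A Diffusive Barrier for Sampling Mixed Discrete and Continuous Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo (HMC) for mixed discrete and continuous variables aims to move the continuous variables ballistically without summing out the discrete ones. We prove that on interacting lattice models this cannot be done with noisy local discrete moves. With $N$ labels, the continuous parameters move a mean squared distance $O(t/N)$ in $t\ge1$ sweeps, whatever momenta steer the labels and whatever dynamics drives the parameters. The bound holds for all nondegenerate nearest-neighbor models in dimension at least three, and for two-dimensional hidden Potts models with typical data. For translation-invariant models in any dimension we obtain a dichotomy: either local samplers are diffusive, or an explicit local sampler is ballistic and the marginal force can be computed in constant time. As applications, simulated and parallel tempering of the Potts model need $\Omega(N)$ sweeps, and annealing for $T$ sweeps dissipates $\Omega(N/T)$ even with optimally learned local transport.

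## 1 Introduction

The advantage of HMC [2] over random-walk samplers is that the distance it covers grows linearly in time. Many models, however, couple their continuous parameters $q$ to a large number $N$ of discrete labels $x$. The labels typically determine $q$ to within $N^{-1/2}$, even when the marginal of $q$ is wide. A sampler that alternates between $x$ and $q$ then performs a random walk with steps of that length. This is the familiar slowdown of data augmentation [3].

Summing out the labels removes the problem, but is rarely feasible when they interact. Mixed HMC (M-HMC) [1] instead updates the labels during the Hamiltonian trajectory. Other samplers go further and let a momentum steer the discrete moves [6, 7, 8]. General bounds on lifted Markov chains [9] leave room for such methods to reduce $N^2$ label updates to $N$, and we will see that independent labels allow exactly this. The question is whether any of the speedup survives when the labels interact.

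We show that, up to a constant factor, none of it does. Section 2 defines a broad class of local samplers, identifies the obstruction to ballistic motion, and shows that interacting lattice models have it. Section 3 treats spatial mixtures, tempering and learned annealing, and Section 4 discusses the limits of the results. Complete proofs are in the supplement.

## 2 The diffusive barrier

### 2.1 Review of related samplers and lower bounds

Binary HMC [4], discontinuous HMC [5] and M-HMC use a kinetic energy to accept or reject discrete moves. Lifted samplers [6, 7] and discrete Hamiltonian dynamics [8] bias the moves themselves, and [8] proves ballistic scaling limits for particular targets.

The same idea appears in annealing, where extra transitions escort the distribution as a parameter changes [10, 11]. Without escorting, slow driving dissipates work at a rate set by a thermodynamic friction [13]. Sels and Polkovnikov [12] choose the best local escort variationally. We prove that no local escort removes the friction.

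Our proofs use several known ideas: zero-variance control variates [14], Neyman's orthogonal estimating equations [15], consistency of pseudo-likelihood at all temperatures [16], and variance bounds of Kipnis–Varadhan and Lyons–Zheng type [17, 18]. The algebraic step follows the longest-term strategy used to exclude local conserved quantities in quantum spin systems [19, 20]. The closest such result concerns the three-dimensional Ising transfer matrix [21]. A related dependence on dimension appears in [22]. We need a quantitative version with inhomogeneous weights and source terms, and prove it from scratch.

### 2.2 The general framework of local samplers

**Models.** Let $\Lambda=(\mathbb Z/n\mathbb Z)^d$, $N=n^d$ and $\Omega=\{1,\dots,K\}^\Lambda$, and let $B_R(i)$ be the sup-norm ball around $i$. The continuous variable lies in a compact set $\mathcal Q\subset\mathbb R^k$ with closed $\delta$-neighborhood $\mathcal Q^+$. The target is $\pi_q(x)\bar\pi(dq)$, where $\bar\pi$ is any law on $\mathcal Q$ and
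$$\pi_q(x)=e^{-U(x,q)}/Z(q),\qquad U(x,q)=\sum_{\operatorname{diam}A\le r}U_A(x_A,q).$$
Each $U_A$ has $C^3(\mathcal Q^+)$ norm at most $\kappa$. A subscript $0$ refers to the uniform law on $\Omega$. We assume that the labels identify $q$:
$$\operatorname{Var}_0\big(U(\cdot,q)-U(\cdot,q')\big)\ge N|q-q'|^2/\kappa\qquad(q,q'\in\mathcal Q^+).\tag{1}$$
We assume no decay of correlations.

Write $E_B$ for averaging over $x_B$ under $\pi_q$ given the other labels. Let $\mathcal E_q(\psi)=\sum_i\|\psi-E_i\psi\|^2_{L^2(\pi_q)}$ be the Dirichlet form of the Gibbs sampler.

**Samplers.** Fix a range $R$. A *local move* at $i$ is an operator
$$L_if(x)=\sum_{x'}c_i(x,x')\big(f(x')-f(x)\big),\qquad c_i\ge0,\quad\sum_{x'}c_i(x,x')\le1,$$
where $x'=x$ outside $B_R(i)$ and $c_i$ reads only the labels in $B_{R+r}(i)$.

Let $\Theta$ consist of $q$ and any auxiliary variables. A *local sampler with noise* $\varepsilon\in[0,1]$ is a stationary Markov process $(X_t,\Theta_t)$ with invariant law $\varphi=\pi_q(x)\nu(d\Theta)$, where $q$ has law $\bar\pi$ under $\nu$, whose $L^2(\varphi)$ generator $\mathcal L$ satisfies two conditions.

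- **(S1)** Every function $f$ of $x$ alone is in the domain, and $\mathcal Lf=\lambda(\Theta)\sum_iL_i^\Theta f$. Here the $L_i^\Theta$ are local moves, $\lambda\ge0$ and $\int\lambda^2d\nu\le1$.
- **(S2)** For every $\psi$ in the domain, $-\langle\psi,\mathcal L\psi\rangle\ge\varepsilon\int\lambda\,\mathcal E_q(\psi(\cdot,\Theta))\,d\nu$.

We call one unit of time a sweep. The rates may depend arbitrarily on $\Theta$ and on the whole model. The dynamics of $\Theta$ is unrestricted: it may be arbitrarily fast, may jump, and may use the exact marginal.

Condition (S2) holds if $\lambda=1$ and Gibbs updates at rate $\varepsilon$ are added to a $\varphi$-preserving dynamics. Its left side is half the mean rate of squared increments of $\psi$. So it also holds, with constant $\varepsilon$, if every single-label change occurs in at least one of its two directions, at a rate of order $\lambda$ and without altering $\Theta$. The lifted moves of [6] and the Laplace-momentum moves of [8] are of this kind.

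Constants $C,c>0$ may depend on $R$ and on the fixed bounds in our assumptions. They never depend on $n$, $\bar\pi$, $\varepsilon$ or the sampler. We take $n\ge C$ throughout.

**When momentum helps.** M-HMC uses deterministic clocks, so we treat it separately. With the Gibbs proposals favored in [1], it is diffusive on every model above.

**Proposition 1.** *Run M-HMC in stationarity, with Gibbs proposals and exact Hamiltonian flow. If it makes $m$ discrete updates on average by time $t$, then $\mathbb E|q_t-q_0|^2\le C(1+m/N)/N$.*

To do better, the labels must anticipate the motion of $q$. Call $\phi$ *balanced* at $i$ if it depends only on the labels in $B_{R+r}(i)$ and $E_{B_R(i)}\phi=0$. Suppose that
$$\nabla_q\log\pi_q=\sum_i\phi_i,\qquad\phi_i\text{ balanced at }i,\quad|\phi_i|\le b.\tag{2}$$

**Proposition 2.** *Assume (2). Let $\Theta_t$ be a stationary Markov process in which $q\sim\bar\pi$ has velocity $v(\Theta)$ with $|v|\le1/(2b)$, such as marginal HMC with Laplace momentum. At rate 1 for each $i$, redraw the labels in $B_R(i)$ from their conditional law multiplied by $1+v\cdot\phi_i$. The result is a local sampler with noise $1/2$.*

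Under (2), the function $\nabla_qU+\sum_i\phi_i$ equals $-\nabla\log Z$ for every $x$. In effect, the labels have then been summed out.

### 2.3 Local samplers are diffusive

The obstruction is a dual witness to the failure of (2). Fix an orthonormal basis $u_0=1,u_1,\dots,u_{K-1}$ for functions of one uniform label. Put $u_\alpha(x)=\prod_iu_{\alpha_i}(x_i)$ and $\hat f_\alpha=\mathbb E_0[fu_\alpha]$. Let $\mathcal A$ be the set of $\alpha\ne0$ whose support has diameter at most $\rho=2(R+r)$.

**Definition.** A *certificate on* $\mathcal Q_0\subseteq\mathcal Q$ is an $\mathbb R^k$-valued function $G=\sum_{\alpha\in\mathcal A}\hat G_\alpha(q)u_\alpha(x)$, with $\|\hat G_\alpha\|_{C^2(\mathcal Q^+)}\le C$, such that

- $\mathbb E_0[G\,\nabla_qU^\top]=NI$ for all $q\in\mathcal Q^+$;
- $\mathbb E_0[G\phi]=0$ for all $q\in\mathcal Q_0$ and all $\phi$ balanced under $\pi_q$.

A fixed $C^2$ function $g:\mathbb R^k\to\mathbb R$ is *adapted* if $\nabla g=0$ within distance $\delta$ of $\mathcal Q\setminus\mathcal Q_0$. We may decrease $\delta$ when choosing $g$.

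**Theorem 1 (Diffusive barrier).** *Suppose that there is a certificate on $\mathcal Q_0$. For every adapted $g$ and every local sampler with noise $\varepsilon$,*
$$\mathbb E\big(g(q_t)-g(q_0)\big)^2\le\frac CN\Big(1+\min\{t/\varepsilon,\ t^2\}\Big).$$
*If $\mathcal Q_0=\mathcal Q$, the same bound holds for $\mathbb E|q_t-q_0|^2$.*

Moving a distance of order one therefore takes $\Omega(\varepsilon N)$ sweeps. With no assumption on the noise, it still takes $\Omega(\sqrt N)$.

*Proof Sketch.* The certificate gives an estimator $F(x)$ of $q$ with error $N^{-1/2}$. Since $F$ depends only on the labels, the dynamics of $\Theta$ does not move it. Orthogonality to balanced functions ensures that, to leading order, no local move gives it a systematic drift. The remaining drift is an average of locally centered terms, which the noise turns into a diffusion. □

### 2.4 Interacting labels have certificates

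Consider nearest-neighbor models
$$e^{-U(x,q)}=\prod_iw_i(x_i)\prod_{i\sim j}W_{ij}(x_i,x_j),$$
whose log-weights satisfy the bounds of Section 2.2.

**Theorem 2 (Lattice models).** *Fix any range $R$.*

*(a) If $d\ge3$ and $|\det W_{ij}|\ge1/\kappa$ for all edges and all $q\in\mathcal Q^+$, then there is a certificate on $\mathcal Q$.*

*(b) Let $d=2$, let every $W_{ij}$ equal a fixed symmetric invertible matrix $W$, and let $w_i(j)=w(j;y_i,q)$. Assume that $w$ is positive, smooth, and real-analytic in $y\in\mathbb R^D$. Assume also that for each $q\in\mathcal Q^+$ no two of the functions $w(j;\cdot,q)$ are proportional. Let the data $y_i$ be independent, with densities bounded by $\kappa$ and supported in a fixed ball. Outside an event of probability $Ce^{-cN}$, the model has a certificate on $\mathcal Q$ whenever it satisfies (1).*

*Proof Sketch.* We show that the site and edge coefficients of a balanced function are determined locally by its other coefficients. Transfer matrices turn a counterexample into an operator whose terms never spread as it passes through successive layers. For $d\ge3$, the front of the longest term must spread sideways. For $d=2$, such a term survives only for exceptional data. □

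**Theorem 3 (Dichotomy).** *Let $k=1$ and $d\ge1$. Let $U$ be translation invariant, with terms that do not depend on $n$ and are real-analytic on an open interval $\mathcal I\supset\mathcal Q^+$. For each $R$ there is a finite set $\mathcal Z$, independent of $n$, such that one of the following holds.*

1. *There is a certificate on every compact $\mathcal Q_0\subset\mathcal Q\setminus\mathcal Z$.*
2. *Equation (2) holds on every such $\mathcal Q_0$, with $b$ independent of $n$. Moreover, $N^{-1}\partial_q\log Z$ is the same function on $\mathcal I$ for all large $n$.*

In the second case, the marginal force can be computed exactly on one torus of fixed size.

### 2.5 Illustrative application to a two-component mixture

Take $x_i\in\{0,1\}$, $q\in[-1,1]$ and
$$U(x,q)=-q\sum_ix_i+\beta\sum_{i\sim j}\mathbf 1\{x_i\ne x_j\},$$
with $\bar\pi$ uniform. This is the posterior of a spatial mixture whose two components coincide. The parameter $q$ controls the mixture weight.

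**Independent labels allow ballistic motion.** If $\beta=0$, then (2) holds with $\phi_i=x_i-\pi_q(x_i=1)$. The sampler of Proposition 2 crosses $[-1,1]$ in four sweeps, whereas M-HMC with Gibbs proposals needs $\Omega(N)$.

**Any interaction restores the random walk.** Suppose that case 2 of Theorem 3 holds. The partition function $Z_n$ is a polynomial of degree $N$ in $z=e^q$ with constant term 1, so $Z_n^{1/N}$ is independent of $n$. Since $n^d$ and $(n+1)^d$ are coprime, comparing multiplicities of roots gives $Z_n=(1+az)^N$. The linear coefficient gives $a=e^{-2d\beta}$ and the leading coefficient gives $a^N=1$. Hence $\beta=0$. For every $\beta\ne0$ and every $d\ge1$, all local samplers therefore need $\Omega(\varepsilon N)$ sweeps to forget $q_0$.

## 3 Applications

### 3.1 Spatial mixture models

Consider a hidden Potts model on a three-dimensional image, with nonzero coupling and bounded log-likelihoods. Its edge matrices are invertible, so Theorem 2(a) applies for arbitrary data and any parameters satisfying (1). If the posterior variance $s^2$ of a parameter exceeds $C/N$, its autocorrelation stays above $1/2$ for $c\varepsilon Ns^2$ sweeps. Since $Ns^2$ measures complete-data information relative to observed information, the slowdown of data augmentation is shared by all local samplers.

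### 3.2 Simulated and parallel tempering

Let $q$ be the inverse temperature of a Potts model, so that $U=q\sum_{i\sim j}\mathbf 1\{x_i\ne x_j\}$. Then $Z(0)=K^N$ and $Z(\infty)=K$, which rules out case 2 of Theorem 3 in every dimension. Suppose that $\bar\pi$ gives fixed mass to both outer thirds of the temperature interval. Choose an adapted $g$ that rises from 0 to 1 in the middle third. By Theorem 1, simulated tempering [23] needs $\Omega(\varepsilon N)$ sweeps to decorrelate $g(q)$.

The bound also applies to each replica in continuous-time parallel tempering, including non-reversible swap schemes such as [24]. To see this, put all temperatures and all other replicas into $\Theta$. For $d\ge3$, Theorem 2(a) extends both conclusions to $\pm J$ spin glasses on compact intervals of positive $q$.

### 3.3 Annealing with learned transport

Let $q_t\in\mathcal Q$ be a deterministic schedule on $[0,T]$ with $|\dot q_t|\le1$. Start from $X_0\sim\pi_{q_0}$. Run Gibbs updates at rate $\varepsilon>0$ together with arbitrary time-dependent local moves $L_i^t$. The escorted work [10, 11] is
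$$\mathcal W=\int_0^T\Big[\dot q_t\cdot\nabla_qU+\sum_i(L_i^t)^*1\Big](X_t)\,dt,$$
with adjoints taken in $L^2(\pi_{q_t})$. It satisfies $\mathbb Ee^{-\mathcal W}=Z(q_T)/Z(q_0)$. The dissipation $\Delta=\mathbb E\mathcal W+\log(Z(q_T)/Z(q_0))$ is the amount by which $-\mathcal W$ underestimates the log-ratio on average.

**Theorem 4 (Dissipation).** *If there is a certificate on $\mathcal Q_0$ and $g$ is adapted, then*
$$\Delta\ge\frac{cN\,\big(g(q_T)-g(q_0)\big)^2}{1+T/\varepsilon}.$$

Thus, on the models above, learning the rates with a fixed receptive field cannot improve the order $N/T$.

## 4 Discussions and Conclusions

Momentum in the continuous variables alone does not remove the random walk. Momentum that also steers the labels can remove it completely when (2) holds. On the interacting lattice models studied here, no local steering changes its order.

The results have limits. The constants depend on $R$ and on the dimension of $q$, so cluster moves and ranges that grow with $N$ are not covered. The auxiliary variables must be independent of the labels given $q$, as they are in M-HMC. Without (S2) we prove only $\Omega(\sqrt N)$ sweeps. Deterministic clocks with non-Gibbs proposals, including binary HMC, fall outside both Proposition 1 and Theorem 1.

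## Broader Impact

This work is theoretical. It may help practitioners decide when to invest in marginalization or nonlocal moves rather than in tuning a local sampler.

---

# Supplement

## S1 Proof of Theorem 1

Fix $q$. A *centered average* is a function $\xi=N^{-1}\sum_i\xi_i$ with $|\xi_i|\le C$ and $E_{B_C(i)}\xi_i=0$. It is *local* if each $\xi_i$ depends only on labels within bounded distance of $i$. The notation $O(\cdot)$ means a bound in every $L^p(\pi_q)$, $p<\infty$, uniform in $q$ and in the rates.

### S1.1 Proof of the Theorem

Let $F$ be the estimator of Lemma 3, and put $f=g\circ F$ and $L=\sum_iL_i^\Theta$. Since $f-g(q)=O(N^{-1/2})$, it suffices to bound
$$m(t)=\tfrac12\mathbb E\big(f(X_t)-f(X_0)\big)^2=\langle f,f-\psi_t\rangle,\qquad\psi_t=e^{t\mathcal L}f.$$

**Drift.** If $q\in\mathcal Q_0$, Lemma 3 and Taylor's formula give
$$Lf=\nabla g(F)\cdot LF+O(1/N)=\nabla g(q)\cdot LF+O(1/N).$$
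If $q\notin\mathcal Q_0$, then $g$ is constant near $q$, so $Lf=0$ outside an exponentially small event. In both cases $Lf=O(N^{-1/2})$, and $Lf$ is a centered average plus $O(1/N)$.

**Dissipation.** Let $\mathcal D(\psi,\psi')=-\frac12(\langle\psi,\mathcal L\psi'\rangle+\langle\mathcal L\psi,\psi'\rangle)$ and $\mathcal D(\psi)=\mathcal D(\psi,\psi)\ge0$. Since $\int\mathcal L(f^2)\,d\varphi=0$, Lemma 3(b) gives
$$\mathcal D(f)=\tfrac12\int\lambda\sum_{i,x'}c_i(x,x')\big(f(x')-f(x)\big)^2d\varphi\le C/N.$$
We also have
$$\int_0^t\mathcal D(\psi_s)\,ds=\tfrac12\big(\|f\|^2-\|\psi_t\|^2\big)\le m(t),\qquad m'(s)=\langle\mathcal Lf,\psi_s\rangle+2\mathcal D(f,\psi_s).$$
By Cauchy–Schwarz, the last term contributes at most $C\sqrt{t\,m(t)/N}$ to $m(t)$.

Since $|\psi_s|\le C$, Lemma 1(a) and (S2) give
$$\langle\mathcal Lf,\psi_s\rangle\le C\sqrt{\mathcal D(\psi_s)/(\varepsilon N)}+C/N.$$
Hence $m(t)\le C\sqrt{t\,m(t)/(\varepsilon N)}+Ct/N$, and so $m(t)\le Ct/(\varepsilon N)$.

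Without (S2), we use instead
$$\langle\mathcal Lf,\psi_s\rangle\le\langle\mathcal Lf,\psi_s-f\rangle\le s\|\mathcal Lf\|^2\le Cs/N.$$
This gives $m(t)\le C(t+t^2)/N$. □

### S1.2 Useful Lemmas

**Lemma 1.** *Let $\xi$ be a real-valued centered average.*

*(a) $|\pi_q(\xi\psi)|\le C\sqrt{\mathcal E_q(\psi)/N}$. If $\pi_q(\psi^2)=1$, the same bound holds for $|\pi_q(\xi\psi^2)|$.*

*(b) If $\xi$ is local, then $\pi_q(e^{s\xi})\le e^{Cs^2/N}$ for all real $s$.*

*Proof.* (a) Let $B=B_C(i)$. The conditional law on $B$ is within a constant factor of the uniform law. The Efron–Stein inequality therefore gives $\|\psi-E_B\psi\|^2\le C\sum_{j\in B}\|\psi-E_j\psi\|^2$. When paired with $\xi_i$, the function $\psi$ may be replaced by $\psi-E_B\psi$, and $\psi^2$ by $\psi^2-(E_B\psi)^2$. Sum over $i$ and apply Cauchy–Schwarz.

(b) Split the sites into boundedly many classes, each consisting of well-separated sites. Within one class, condition on the labels outside the balls $B_C(i)$. The $\xi_i$ are then independent, bounded and centered. Apply Hoeffding's lemma within each class and Hölder's inequality across classes. □

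**Lemma 2.** *There is an $\mathbb R^k$-valued function $H(x,q)$, an average of $N$ local terms bounded in $C^2(\mathcal Q^+)$, with the following properties under $\pi_q$. Both $H(\cdot,q)$ and $\partial_qH(\cdot,q)-I$ are local centered averages. If $q\in\mathcal Q_0$, so is $LH(\cdot,q)$ for every sum $L=\sum_iL_i$ of local moves.*

*Proof.* For $\alpha\in\mathcal A$, let $B_\alpha$ be the $\rho$-neighborhood of its support. Put
$$h_\alpha(x,q)=\hat G_\alpha(q)\,u_\alpha(x)\,\frac{K^{-|B_\alpha|}}{\pi_q(x_{B_\alpha}\mid x_{B_\alpha^c})},\qquad H=\frac1N\sum_\alpha h_\alpha.$$
The fraction converts $E_{B_\alpha}$ into uniform averaging. Any $\alpha'\in\mathcal A$ whose support meets that of $\alpha$ is supported in $B_\alpha$. Therefore
$$E_{B_\alpha}[h_\alpha f]=\hat G_\alpha\hat f_\alpha\qquad\text{for }f\in\operatorname{span}\{1,\ u_{\alpha'}:\alpha'\in\mathcal A\}.\tag{3}$$
In particular $E_{B_\alpha}h_\alpha=0$. Differentiating this identity in $q$ gives
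$$E_{B_\alpha}[\partial_qh_\alpha]=E_{B_\alpha}[h_\alpha\nabla_qU^\top]=\hat G_\alpha\,\widehat{\nabla_qU}_\alpha^{\top}.$$
These matrices sum to $NI$, which proves the first two claims.

Let $\phi_i=L_i^*1$. The operator $L_i$ commutes with multiplication by functions of the labels outside $B_R(i)$. Hence $E_B[L_if]=E_B[\phi_if]$ for every $B\supseteq B_R(i)$. The function $\phi_i$ reads only $B_{R+r}(i)$, and taking $f=1$ shows that it is balanced.

Both $L_ih_\alpha$ and $(\hat\phi_i)_\alpha$ vanish unless $\alpha$ is near $i$. For a sufficiently large ball $B$ of bounded radius, (3) thus gives
$$E_B[NL_iH]=\sum_\alpha\hat G_\alpha(\hat\phi_i)_\alpha=\mathbb E_0[G\phi_i]=0.\qquad\square$$

**Lemma 3.** *There is a map $F:\Omega\to\mathcal Q^+$ such that, for every $q\in\mathcal Q$:*

*(a) $F-q=O(N^{-1/2})$.*

*(b) Outside an event of $\pi_q$-probability $Ce^{-cN}$, we have $|F(x)-q|\le\delta/2$, and $|F(x')-F(x)|\le C/N$ whenever $x'$ differs from $x$ within one ball of radius $R$.*

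*(c) If $q\in\mathcal Q_0$ and $L$ is a sum of local moves, then $LF=O(N^{-1/2})$, and $LF$ is a centered average plus $O(1/N)$.*

*Proof.* Let $\check q(x)$ maximize $S(x,w)=N^{-1}\sum_i\log\pi_w(x_i\mid x_{-i})$ over $w\in\mathcal Q$. Let $F(x)$ be a zero of $H(x,\cdot)$ nearest to $\check q(x)$, or $\check q(x)$ if there is no zero. Below, $x'$ ranges over $x$ and its modifications within one ball of radius $R$.

**Localization.** Let $d_i=\log\pi_q(x_i\mid x_{-i})-\log\pi_w(x_i\mid x_{-i})$. Then $E_id_i$ is a relative entropy between laws with probabilities bounded below. It is at least $c$ times the variance of $U(x,q)-U(x,w)$ over a uniform $x_i$. Averaging over $B_r(i)$ and using Efron–Stein and (1), we get
$$\sum_iE_{B_r(i)}d_i\ge cN|q-w|^2.$$
Thus $S(x,q)-S(x,w)$ is at least $c|q-w|^2$ plus a local centered average. Apply Lemma 1(b) on a finite net of values $w$, and note that $|S(x',w)-S(x,w)|\le C/N$. For any fixed $a>0$, we obtain $|\check q(x')-q|\le a$ for all $x'$, outside an exponentially small event.

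Choose $a\le\delta/4$ small. By Lemmas 1(b) and 2, we may also assume that
$$|H(x',q)|\le a/2,\qquad\|\partial_wH(x',w)-I\|\le1/2\quad\text{for }|w-q|\le4a.$$
Then $w\mapsto w-H(x',w)$ is a contraction of that ball. So $H(x',\cdot)$ has a unique zero there, within $2|H(x',q)|\le a$ of $q$. It is the zero nearest to $\check q(x')$, and hence equals $F(x')$. This proves (a). Since $|H(x',F(x))|\le C/N$, it also proves (b).

**Drift.** The exceptional event can be ignored, because $|LF|\le CN$. Expanding $H(x,F)=0$ around $q$ gives
$$F-q=-H(x,q)+O(1/N).$$
Expanding $H(x',F(x'))=H(x,F(x))$ gives
$$\partial_wH(x,F(x))\big(F(x')-F(x)\big)=-\big[H(x',F(x))-H(x,F(x))\big]$$
up to an error of at most $C/N^2$.

Let $M(x,w)=LH(\cdot,w)(x)$, with the rates held fixed. This is an average of $N$ local terms bounded in $C^2$. Summing the last display against the rates yields
$$LF=-\partial_wH(x,F)^{-1}M(x,F)+O(1/N).$$
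By Lemmas 1 and 2, both $M(x,F)$ and $\partial_wH(x,F)-I$ are $O(N^{-1/2})$. Therefore
$$LF=-M(x,q)+\partial_wM(x,q)\,H(x,q)+O(1/N),$$
which is $O(N^{-1/2})$.

The first term is a centered average. For the second, write $H=N^{-1}\sum_i\xi_i$, and replace the factor $\partial_wM$ next to $\xi_i$ by $E_{B_C(i)}\partial_wM$. This costs at most $C/N$ and leaves a centered average. □

## S2 Proofs of Propositions 1 and 2

**Proposition 1.** By (1), $J_0=N^{-1}\operatorname{Cov}_0(\nabla_qU)\succeq I/\kappa$. Hence
$$G_\emptyset=J_0^{-1}(\nabla_qU-\mathbb E_0\nabla_qU)$$
is a certificate on the empty set. Let $F$ be the resulting estimator. Lemma 3(b) gives $\|F-E_jF\|\le C/N$ for every site $j$.

With Gibbs proposals, the clocks of M-HMC evolve independently of $x$ and $q$. With exact flow, the final correction always accepts. Condition on the clocks, so that every step preserves the invariant law. An update $x\to x'$ at site $j$ changes $F$ by
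$$[F(x')-E_jF]-[F(x)-E_jF].$$
The first brackets are martingale differences forward in time, and the second are martingale differences backward in time. Each sum has second moment at most $Cm/N^2$ after averaging over the clocks. Lemma 3(a) completes the proof. □

**Proposition 2.** With $B=B_R(i)$, the rates are
$$c_i(x,x')=\pi_q(x'_B\mid x_{B^c})\big(1+v\cdot\phi_i(x')\big).$$
They sum to 1 and give $L_i^*1=v\cdot\phi_i$. By (2), $\pi_{q_t}$ solves the forward equation for the labels given the path of $\Theta$. Thus $\varphi$ is invariant.

Subtracting $\frac12\sum_i(E_{B_R(i)}-1)$ leaves nonnegative rates and does not change $L_i^*1$. The remainder therefore also generates a $\varphi$-preserving process, and is dissipative. Since $\|\psi-E_{B_R(i)}\psi\|\ge\|\psi-E_i\psi\|$, condition (S2) holds with $\varepsilon=1/2$. □

## S3 Proof of Theorem 2

Call $\alpha\in\mathcal A$ *short* if its support is a site or an edge, and *long* otherwise.

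### S3.1 Proof of the Theorem

Put $b_\alpha=\widehat{\nabla_qU}_\alpha$, which vanishes for long $\alpha$. With the coefficients of Lemma 4, define
$$J=\frac1N\sum_{\alpha\text{ short}}\chi_\alpha b_\alpha b_\alpha^\top,\qquad G=J^{-1}\sum_{\alpha\text{ short}}b_\alpha\Big(\chi_\alpha u_\alpha-\sum_{\alpha'\text{ long}}m_{\alpha\alpha'}u_{\alpha'}\Big).$$
This is a certificate on $\mathcal Q$ provided that $J\succeq cI$ on $\mathcal Q^+$. The $C^2$ bounds hold because the nearby weights range over a compact set. In case (a), $J=J_0\succeq I/\kappa$.

In case (b), since $|b_\alpha|\le C$, it suffices to find $\eta>0$ such that, for every $q$, only a small fixed fraction of the $\chi_\alpha$ lie below $\eta$. Consider the Lebesgue measure of the set of nearby data for which $\chi_\alpha\le2\eta$. It is upper semicontinuous in $q$ and decreases to 0 with $\eta$. By Dini's theorem the convergence is uniform in $q$.

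The data have bounded densities, so $\mathbb P(\chi_\alpha\le2\eta)$ is uniformly small. These events have bounded range of dependence. Hoeffding's inequality on a finite net of values $q$, together with the Lipschitz continuity of $\chi_\alpha$, gives the claim. □

### S3.2 Useful Lemma

**Lemma 4.** *For every short $\alpha$ there are coefficients $\chi_\alpha\ge0$ and $m_{\alpha\alpha'}$ such that*
$$\chi_\alpha\hat\phi_\alpha=\sum_{\alpha'\text{ long}}m_{\alpha\alpha'}\hat\phi_{\alpha'}\qquad\text{for every balanced }\phi.$$
*Only $\alpha'$ within distance $C$ of $\alpha$ occur. The coefficients are smooth functions of the weights within distance $C$, given by the same formulas for all translates of $\alpha$. In case (a), $\chi_\alpha=1$. In case (b), for each $q$, $\chi_\alpha>0$ for almost all data.*

*Proof.* The statement is local, so we extend the weights periodically to $\mathbb Z^d$.

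Call a local linear function of $\phi$ *negligible*, written $\simeq0$, if it is a linear combination of nearby long coefficients. The combination must be the same for all balanced $\phi$ and must depend smoothly on nearby weights. In case (b), we allow multiplication by a factor $\chi$ as in the statement first. Sums of negligible quantities are negligible.

If $A$ is injective and smooth in the weights, then $Au\simeq0$ implies $u\simeq0$, using the left inverse $(A^\top A)^{-1}A^\top$. We will show, in boundedly many such steps, that the short coefficients are negligible.

**Step 1: Transfer matrices.** Write sites as $(t,a)\in\mathbb Z\times\mathbb Z^{d-1}$. In a large box, let $D_t$ be the diagonal matrix of weights within layer $t$. Let $V_t$ be the tensor product of the edge matrices between layers $t$ and $t+1$. Both are invertible.

For a local function $f$, sum $f$ times the product of the weights over all labels except those in the first and last layers. Write the resulting matrix as
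$$(\cdots V_{t-1}D_t)\ \mathcal T_t(f)\ (V_tD_{t+1}\cdots).$$
This defines $\mathcal T_t(f)$, and $\mathcal T_t(\phi)=0$ for balanced $\phi$. With $\mathsf d_t(O)=D_t^{-1}OD_t$ and $\mathsf v_t(O)=V_t^{-1}OV_t$, we have $\mathcal T_{t+1}=\mathsf d_{t+1}\mathsf v_t\mathcal T_t$.

The map $\mathcal T_t$ sends a function of layer $t$ to its diagonal matrix. It sends a product of functions of different layers to the ordered product of their images. The conjugation $\mathsf v_t$ acts site by site, and $\mathsf d_t^{\pm1}$ enlarges supports by at most one. So $\mathcal T_t(f)$ is a local operator, independent of the box once the box is large.

Let $\phi$ be balanced. Let $\phi^{\le t}$ be the sum of its nonconstant terms $\hat\phi_\alpha u_\alpha$ supported in layers up to $t$. Let $\phi_t^{\rm lay}$ collect its short terms within layer $t$, and $\phi_t^{\rm vert}$ its edge terms between layers $t$ and $t+1$. Put
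$$Q_t=\mathcal T_t(\phi^{\le t}),\qquad P_{t+1}=\mathsf v_t\big(Q_t+\mathcal T_t(\phi_t^{\rm vert})\big).\tag{4}$$
Then
$$Q_t\simeq\mathsf d_tP_t+\phi_t^{\rm lay}.\tag{5}$$
Here $\phi_t^{\rm lay}$ is diagonal, and $\mathcal T_t(\phi_t^{\rm vert})$ is a sum of one-site operators.

The operator $Q_t$ is zero before the support of $\phi$ and scalar after it. Hence all $Q_t$ and $P_t$ have supports of diameter at most a constant $\rho'$.

**Step 2: Two injectivity facts.** At a site $a$, let $\mathsf n_a$ project onto traceless matrices and $\mathsf o_a$ onto off-diagonal matrices. On functions, $\mathsf n_a$ subtracts the uniform mean in the label at $a$. Let $\tilde{\mathsf o}_a$ be the conjugation $\mathsf v_t$ at site $a$, followed by $\mathsf o_a$.

> **(R)** The map $O\mapsto(\mathsf o_aO,\tilde{\mathsf o}_aO)$ is injective on operators that are traceless at $a$.

It suffices to check one site. If $O$ and $O'=W^{-1}OW$ are both diagonal, then $O_{ii}W(i,j)=W(i,j)O'_{jj}$ for all $i,j$. Since $W$ has positive entries, $O$ is scalar.

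A *pattern* $\omega$ is a tensor product of off-diagonal matrix units on a finite set $S$. Every local operator is uniquely a sum $\sum_\omega\omega f_\omega$, where $f_\omega$ is a function of the labels outside $S$. Moreover,
$$\mathsf d_t(\omega f)=\omega\,\Gamma f,\qquad\Gamma=\text{const}\cdot\prod_{s\notin S}\Gamma_s(x_s)>0.$$
Here $\Gamma_s=1$ if $s$ has no neighbor in $S$. If $s$ has exactly one neighbor in $S$, then $\Gamma_s$ is the ratio of two different rows of an invertible matrix, and so is nonconstant. This gives the second fact.

> **(G)** If $s\notin S$ has exactly one neighbor in $S$, then $f\mapsto(\mathsf n_sf,\mathsf n_s(\Gamma_sf))$ is injective.

By (5), if a nonempty pattern has coefficient $f$ in $P_t$, then its coefficient in $Q_t$ is $\simeq\Gamma f$.

**Step 3: The induction.** For $d\ge3$, order $\mathbb Z^{d-1}$ lexicographically by $(a_1+a_2,a_1,a_3,\dots)$. For $d=2$, use the usual order. In both cases $\mathbf e_1$ is the largest unit vector. Consider the statement

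> $(\mathrm H_\ell)$ For all $t$, $\ \mathsf n_a\mathsf n_bP_t\simeq0$ and $\mathsf n_a\mathsf n_bQ_t\simeq0$ whenever $b-a>\ell$.

We prove $(\mathrm H_0)$ by downward induction over the finitely many $\ell\ge0$ with $|\ell|_\infty\le\rho'$. The statement for the largest is trivial.

Assume $(\mathrm H_\ell)$. For a pattern with $\max S-\min S>\ell-\mathbf e_1$, apply (G) at $s=\max S+\mathbf e_1$. Both components of the map in (G) are negligible, because $s-\min S>\ell$. So the pattern's coefficient is negligible. In other words,
$$\mathsf o_a\mathsf o_bP_t\simeq0\simeq\mathsf o_a\mathsf o_bQ_t\qquad\text{if }b\ge a\text{ and }b-a>\ell-\mathbf e_1.\tag{6}$$

For $\ell>0$, Steps 4 and 5 will show that
$$\mathsf n_a\mathsf o_bP_t\simeq0\qquad\text{if }b-a=\ell.\tag{7}$$
Reflecting space then gives $\mathsf o_a\mathsf n_bP_t\simeq0$. By (4) and (6), the operator $\mathsf n_a\mathsf n_bQ_t$ has negligible images under $\tilde{\mathsf o}_a$, under $\tilde{\mathsf o}_b$ and under $\mathsf o_a\mathsf o_b$. Two applications of (R) show that it is negligible. So is $\mathsf n_a\mathsf n_bP_{t+1}$, which completes the induction.

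To prove (7), put $a'=a+\mathbf e_1$ and $b'=b+\mathbf e_1$. Consider a pattern containing $b$, with coefficient $f$ in $P_t$. By (6) and $(\mathrm H_\ell)$, we may assume that $a<\min S$ and $\max S=b$. We must show that $\mathsf n_af\simeq0$.

If $\min S>a'$, then $\Gamma_a=1$. In that case, (G) at $b'$ and $(\mathrm H_\ell)$ give $\mathsf n_af\simeq0$. It remains to treat $\min S\le a'$.

**Step 4: Proof of (7) for $d\ge3$.** Among the sites $c\in S$ with $c_1+c_2=b_1+b_2$, choose one with largest $c_2$. We use a second downward induction on $c_2-b_2\in[0,\rho']$, simultaneously for all $t$ and $b$.

Put $c'=c+\mathbf e_2$. Then $b<c'<b'$, and each of $b'$ and $c'$ has exactly one neighbor in $S$. We claim that
$$\mathsf n_{b'}\mathsf n_{c'}(\Gamma f)\simeq0.\tag{8}$$
If $\min S<a'$, this follows from $(\mathrm H_\ell)$.

If $\min S=a'$, consider $O=\mathsf o_{a'}\mathsf n_{b'}\mathsf n_{c'}Q_t$. By (6), $\mathsf o_{b'}O\simeq0$ and $\mathsf o_{c'}O\simeq0$. Since $c'_2-b'_2=c_2-b_2+1$, the second induction gives $\mathsf n_{a'}\mathsf o_{b'}\mathsf o_{c'}P_{t+1}\simeq0$. By (4), this implies $\tilde{\mathsf o}_{b'}\tilde{\mathsf o}_{c'}O\simeq0$. Two applications of (R) give $O\simeq0$, and (8) follows.

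Divide (8) by the other factors of $\Gamma$ and apply $\mathsf n_a$, obtaining
$$\mathsf n_{b'}\mathsf n_{c'}(\Gamma_{b'}\Gamma_{c'}\,\mathsf n_af)\simeq0.$$
Also $\mathsf n_{b'}\mathsf n_af\simeq0$ and $\mathsf n_{c'}\mathsf n_af\simeq0$, by $(\mathrm H_\ell)$. Two applications of (G) give $\mathsf n_af\simeq0$.

**Step 5: Proof of (7) for $d=2$.** Let $\sigma_t$ be conjugation by the site weights of layer $t$. Let $p_t$ be the part of $\mathsf n_a\mathsf o_bP_t$ supported in $[a,b]$. The rest is negligible. Define $p_{t+1}$ in the same way on $[a',b']$, and so on. We regard all of these as elements of $\mathcal X=(\mathbb R^{K\times K})^{\otimes(\ell+1)}$.

*A recurrence.* Take the finitely many relations near $[a,b]$ given by $(\mathrm H_\ell)$, by (5) on nonempty patterns, and by (6) at times $t$ and $t+1$. Written in terms of $\sigma_tP_t$ and $Q_t$, they have coefficients that depend only on $W$. Suppose first that they hold exactly, and put $O=\mathsf n_{a'}\mathsf n_{b'}Q_t$. We claim that
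$$\sigma_tp_t=0\iff\mathsf o_{a'}O=0\iff\tilde{\mathsf o}_{b'}O=0\iff p_{t+1}=0.$$

If $\mathsf o_{a'}O=0$, each pattern left after Step 3 has $\mathsf n_{b'}(\Gamma f)=0$. Then (G) gives $\mathsf n_af=0$. The converse is the same argument with space reflected and with $P_t$ and $Q_t$ exchanged. The second equivalence follows from (R), because (6) gives $\mathsf o_{a'}\mathsf o_{b'}O=\tilde{\mathsf o}_{a'}\tilde{\mathsf o}_{b'}O=0$. The third is (4).

Next, let $\mathcal Y=\{\mathsf o(W^{-1}DW):D\text{ diagonal}\}$, and let $\mathsf s$ be a linear map on $K\times K$ matrices with kernel $\mathcal Y$. The operator $\mathsf s_{b'}\tilde{\mathsf o}_{b'}O$ is killed by $\tilde{\mathsf o}_{a'}$. It is also killed by $\mathsf o_{a'}$, since $\mathsf o_{a'}O$ is diagonal at $b'$. By (R) it vanishes. So $p_{t+1}$ belongs to
$$\mathcal C=(\mathbb R^{K\times K})^{\otimes\ell}\otimes\mathcal Y.$$

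The pairs $(\sigma_tp_t,p_{t+1})$ arising from exact solutions thus form the graph of an injective linear map $A:\mathcal X_0\to\mathcal C$, for some subspace $\mathcal X_0\subseteq\mathcal X$. This map does not depend on the data. Extend it to an invertible map of $\mathcal X$, and choose a linear map $B$ with kernel $\mathcal X_0$.

A linear form that vanishes on all exact solutions is a linear combination of the relations. For the actual operators, we therefore have
$$p_{t+1}\simeq A\sigma_tp_t,\qquad B\sigma_tp_t\simeq0.\tag{9}$$

*No nonzero state survives all data.* Let $\mathcal V$ be the space of initial values for which the exact version of (9) holds forever, for every choice of data in $\mathbb R^D$. Then $A\sigma\mathcal V\subseteq\mathcal V$ for each $\sigma$, with equality by dimension. Hence $\mathcal V\subseteq\mathcal C$, and $\sigma\mathcal V=A^{-1}\mathcal V$ does not depend on $\sigma$.

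By analyticity and non-proportionality, there are data values $y,y'$ for which the $K$ ratios $w(j;y',q)/w(j;y,q)$ are distinct. The space $\mathcal V$ is invariant under conjugation of the last tensor factor by the diagonal matrix of these ratios.

If $\mathcal V\ne0$, then $\mathcal Y$ contains a nonzero eigenvector $\mathsf o(W^{-1}DW)$ of this conjugation. Its eigenvalue is not 1. It is therefore strictly triangular when the labels are ordered by their ratios, and has a zero column. The corresponding column of $W$ is then an eigenvector of $D$ with positive entries. So $D$ is scalar and $\mathsf o(W^{-1}DW)=0$, a contradiction. Thus $\mathcal V=0$.

*Typical data.* Every nonzero state is now excluded by some finite continuation of the data. Concatenating at most $\dim\mathcal X$ continuations gives one finite data sequence that excludes all nonzero initial states. By compactness of $\mathcal Q^+$, its length can be bounded uniformly in $q$.

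Iterating (9) over this length gives $\mathcal Op_t\simeq0$, where the matrix $\mathcal O$ is injective for at least one choice of data. The function $\chi=\det(\mathcal O^\top\mathcal O)$ is nonnegative, real-analytic in the data and not identically zero. It is therefore positive almost everywhere. Cramer's rule expresses $\chi p_t$ in terms of $\mathcal Op_t$, which proves (7).

**Step 6: Conclusion.** By $(\mathrm H_0)$ and (6), up to scalars and negligible terms, $P_t$ and $Q_t$ are sums of one-site traceless diagonal matrices $P_{t,a}$ and $Q_{t,a}$.

For a function $f$ on a vertical edge with matrix $W$, we have $\mathcal T_t(f)=(f\circ W)W^{-1}$, where $\circ$ is the entrywise product. So (4) becomes
$$P_{t+1,a}(j)-Q_{t,a}(i)\simeq\phi^{\rm vert}_{t,a}(i,j)+\text{const}.$$
The function $\phi_{t,a}^{\rm vert}$ has zero row and column means. Hence all three functions are negligible. By (5), so is $\phi_t^{\rm lay}$. These are all the short coefficients. □

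## S4 Proof of Theorem 3

Consider the translation-invariant elements of $\operatorname{span}\{u_\alpha:\alpha\in\mathcal A\}$, with inner product $N^{-1}\mathbb E_0[ff']$. For large $n$, this Euclidean space does not depend on $n$.

The functions balanced at the origin are spanned by $f-E_{B_R(0)}f$, where $f$ runs over a fixed basis of functions on $B_{R+r}(0)$. Sum each of them over all translates and remove its constant term. This gives finitely many vectors that are analytic in $q$. Choose a maximal subfamily whose Gram determinant is not identically zero. Away from the zeros of that determinant, the subfamily spans all the vectors.

Let $s(q)$ be the component of $\partial_qU-\mathbb E_0\partial_qU$ orthogonal to this span. Its squared norm is a ratio of analytic Gram determinants. Let $\mathcal Z$ consist of the zeros in $\mathcal Q^+$ of the denominator, together with those of the numerator unless it vanishes identically. This set is finite.

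Suppose that the numerator is not identically zero, and put $G=s/|s|^2$. Then $\mathbb E_0[G\,\partial_qU]=N$. Since $G$ is translation invariant and orthogonal to the sum of the translates of any balanced function, it is orthogonal to that function. Join $G$ to $G_\emptyset$ with a smooth cutoff that equals 1 on $\mathcal Q_0$ and vanishes near $\mathcal Z$. This gives case 1.

Otherwise, away from the zeros of the denominator, there is a function $\phi$, balanced at the origin, whose translates $\phi_i$ make $\partial_qU+\sum_i\phi_i$ constant in $x$. It is locally bounded in $q$ and independent of $n$. Averaging uniformly shows that the constant is $N$ times a quantity independent of $n$. Averaging under $\pi_q$ shows that it equals $-\partial_q\log Z$. This proves (2), and the claim about $Z$ extends to all of $\mathcal I$ by continuity. □

## S5 Proof of Theorem 4

Let $f_t$ be the density of the law of $X_t$ with respect to $\pi_{q_t}$, and let $\mathrm{KL}_t=\pi_{q_t}(f_t\log f_t)$. The inequality $\log u\le u-1$ gives
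$$\pi_{q_t}(f_t\,L_i^t\log f_t)\le\pi_{q_t}\big(f_t\,(L_i^t)^*1\big).$$
Since $(u-u')(\log u-\log u')\ge4(\sqrt u-\sqrt{u'})^2$, the Gibbs updates contribute at most $-4\varepsilon\,\mathcal E_{q_t}(\sqrt{f_t})$ to the derivative of $\mathrm{KL}_t$. The change of $\pi_{q_t}$ contributes $\mathbb E[\dot q_t\cdot\nabla_qU]+\frac d{dt}\log Z(q_t)$. Integrating,
$$\mathrm{KL}_T+4\varepsilon\int_0^T\mathcal E_{q_t}(\sqrt{f_t})\,dt\le\Delta.\tag{10}$$

Put $\Psi(x,q)=g(q)-\nabla g(q)\cdot H(x,q)$. By Lemma 2 and the adaptedness of $g$, both $\partial_q\Psi$ and the image of $\Psi$ under the label generator are centered averages. Lemma 1(a) and (10) give
$$\big|\mathbb E\Psi(X_T,q_T)-\mathbb E\Psi(X_0,q_0)\big|\le C\int_0^T\sqrt{\mathcal E_{q_t}(\sqrt{f_t})/N}\,dt\le C\sqrt{\frac{T\Delta}{\varepsilon N}}.$$
At time 0, $\mathbb EH=0$. At time $T$, Lemma 1(b) and the variational formula for relative entropy give $|\mathbb EH|\le C\sqrt{\mathrm{KL}_T/N}\le C\sqrt{\Delta/N}$. Therefore
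$$|g(q_T)-g(q_0)|\le C\sqrt{\Delta/N}\,\big(1+\sqrt{T/\varepsilon}\big).\qquad\square$$
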